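# Forgetting a Variable: Priors for Bi-directed Graph Models That Are Closed under Marginalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed graphs are closed under marginalization, and so are the Gaussian models built on them. We ask whether the priors can be closed as well. We consider Gaussian bi-directed graph models, with priors that ignore the labels of the variables, and require that integrating a variable out of the prior for one graph gives the prior for the smaller graph. No extension of the inverse Wishart does this once a chain on three vertices is allowed. A class of graphs closed under induced subgraphs has such priors, with correlations that are not identically zero, if and only if its adjacency eigenvalues are bounded below. If the class is also closed under edge deletion, the condition is bounded degree, and the priors can then have positive densities. Over all graphs with at most $m$ vertices, closure forces the mean squared correlation of an edge below $1/(m-1)$, and closed priors built from hidden common causes reach only correlations of mean size $O(1/m)$. We construct exactly closed priors within any fixed total variation distance of independent Gaussian correlations with variance of order $1/(m\log m)$. The last two constructions prove existence and do not supply efficient samplers.

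**Keywords:** graphical models, covariance graphs, compatible priors, least eigenvalue, Lovász local lemma

## 1. Contribution

Every statistical model leaves some variables out. Mixed graphs were designed with this in mind: when a variable is ignored, the remaining independencies are again described by a mixed graph (Richardson and Spirtes, 2002). Silva and Ghahramani (2009) took this as the motivation for a Bayesian treatment and pointed out that the Gaussian model inherits the property. Their prior for the bi-directed part of the model is the $G$-inverse Wishart ($G$-IW).

The prior does not inherit the property. Suppose two analysts share a graph over a panel of $m$ biomarkers whose only edge is $Y_1\leftrightarrow Y_2$, and only $Y_1$ and $Y_2$ have been measured. One analyst keeps the whole panel in the model, while the other deletes the unmeasured variables first. Both use a $G$-IW$(\delta,I)$ prior. For the covariance matrix of $(Y_1,Y_2)$, the first obtains $IW(\delta+2m-4,I)$ and the second $IW(\delta,I)$. Their prior means for the squared correlation are $1/(\delta+2m-3)$ and $1/(\delta+1)$, and the same data lead them to different posteriors.

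In this example it is enough to adjust $\delta$. We ask whether there is a remedy in general. Can one assign a prior to each bi-directed graph so that marginalizing the prior always agrees with marginalizing the graph? We have not found this question in the literature. For Gaussian models and priors that ignore the labels of the variables, we prove the following.

- The prior for a single edge cannot be inverse Wishart, unless all graphs under consideration are disjoint unions of cliques (Proposition 1).
- A class closed under induced subgraphs has non-degenerate closed priors exactly when its adjacency eigenvalues are bounded below (Theorem 2).
- If edges may also be deleted, the condition is a bound $\Delta$ on the degrees. The priors can then have positive densities, for any number of variables. The largest possible mean squared correlation lies between $1/(5\Delta)$ and $1/\Delta$ (Theorem 4).
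- Over all graphs with at most $m$ vertices, a typical correlation can be of order $(m\log m)^{-1/2}$, which is optimal up to the logarithm. Priors built from hidden common causes stop at order $1/m$ (Proposition 5 and Theorem 7).

Section 2 defines the problem and reviews related work. Section 3 settles existence, Section 4 treats full support, and Section 5 treats the size of the correlations. The longer proofs are in Appendix A.

## 2. Basics of Closed Priors and Related Work

We first fix notation and state the requirement precisely. We then compare it with other notions of consistency between priors.

### 2.1 Notation and Terminology

Unless stated otherwise, graphs are finite and all edges are bi-directed. The vertex set of $G$ is $V$, and $G[A]$ is the subgraph induced by $A\subseteq V$. This is the graph left after marginalizing $V\setminus A$. A class of graphs is *hereditary* if it is closed under isomorphisms and induced subgraphs. We assume throughout that the class contains a graph with an edge.

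The cone $M^+(G)$ consists of the positive definite matrices $\Sigma=(\sigma_{uv})$ with $\sigma_{uv}=0$ for distinct non-adjacent $u,v$. Densities refer to Lebesgue measure on the free entries. We write $\Sigma_A$ for a principal submatrix, $\rho_{uv}$ for a correlation, $\mathbf A_G$ for the adjacency matrix, $\circ$ for the entrywise product and $\|\cdot\|$ for the operator norm.

In dimension $k$, the distribution $IW(\delta,U)$ has density proportional to $|\Sigma|^{-(\delta+2k)/2}\exp\{-\operatorname{tr}(\Sigma^{-1}U)/2\}$. In this parameterization $\Sigma_A$ is $IW(\delta,U_A)$ (Dawid, 1981). The $G$-IW density is the same expression restricted to $M^+(G)$.

### 2.2 Closed Families

Let $\mathcal H$ be a hereditary class, and let $\pi_G$ be a probability distribution on $M^+(G)$ for each $G\in\mathcal H$. The family is *closed* if, for every isomorphism $\iota$ from a graph $H$ onto an induced subgraph of $G$,

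$$\Sigma\sim\pi_G\quad\Longrightarrow\quad(\sigma_{\iota(u)\iota(v)})_{u,v}\sim\pi_H .$$

Given data on $A$ alone, both the marginal likelihood and the posterior of $\Sigma_A$ then depend only on $G[A]$.

The definition includes invariance under relabelling, as is usual for a default prior. In particular, the correlation on every edge of every graph has the same distribution. We write $\rho$ for a variable with this distribution and call the family *non-degenerate* if $E\rho^2>0$.

One consequence of positive definiteness will be used repeatedly. If $u_1,\dots,u_d$ are pairwise non-adjacent neighbours of $v$, the Schur complement at $v$ gives

$$\rho_{vu_1}^2+\dots+\rho_{vu_d}^2<1. \tag{1}$$

### 2.3 Earlier Approaches

Consistency of priors across models is a classical concern (Dawid and Lauritzen, 2001). For decomposable undirected graphs, the hyper inverse Wishart has inverse Wishart clique marginals (Dawid and Lauritzen, 1993). For directed acyclic graphs, the priors of Geiger and Heckerman (2002) are consistent under deletion of a childless vertex. In a bi-directed graph every vertex is childless, so the analogous demand is much stronger.

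Khare and Rajaratnam (2011) generalize the $G$-IW on decomposable graphs and obtain hyper-Markov properties on homogeneous ones. Wang (2015) starts from independent entries and truncates to the positive definite cone. Independent entries are consistent under marginalization, but truncation changes their marginals, an effect studied by Carter and Rossell (2026). Section 5 gives a replacement for truncation that keeps the consistency exact.

Closure also resembles the non-signalling condition of distributed computing (Gavoille et al., 2009), with the graph as input and the covariance matrix as output. Holden and Kalai (2020) convert a relaxed form of non-signalling into the exact one for multi-prover games. We do not use their result.

## 3. Which Graphs Admit Closed Priors

The natural first attempt is to keep the inverse Wishart on complete graphs. We show that this fails, and then allow arbitrary priors.

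### 3.1 The Inverse Wishart Case

**Proposition 1** *Let $G$ be the chain $2\leftrightarrow1\leftrightarrow3$. No distribution on $M^+(G)$ has inverse Wishart marginals on both $\{1,2\}$ and $\{1,3\}$, whatever their hyperparameters.*

**Proof:** Suppose there is one. For $j=2,3$, let $b_j=\sigma_{1j}/\sigma_{11}$ and $\gamma_j=\sigma_{jj}-b_j^2\sigma_{11}$. By Bartlett's decomposition (Silva and Ghahramani, 2009, Lemma 1), $(b_j,\gamma_j)$ is independent of $\sigma_{11}$, $b_j\ne0$ almost surely, and $\sigma_{11}$ is unbounded. Since $\rho_{1j}^2=b_j^2\sigma_{11}/(b_j^2\sigma_{11}+\gamma_j)$,

$$P(\rho_{1j}^2>1/2\mid\sigma_{11}>t)\ \ge\ P(\gamma_j/b_j^2<t)\longrightarrow1\qquad(t\to\infty).$$

Hence both squared correlations exceed $1/2$ with positive probability, contradicting (1). □

### 3.2 A Spectral Criterion

Let $K_{1,t}$ be the star with $t$ leaves. Let $\tilde K_{2t}$ be a clique on $2t$ vertices together with one further vertex adjacent to exactly $t$ of them.

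**Theorem 2** *For a hereditary class $\mathcal H$, the following are equivalent:*

1. *$\mathcal H$ has a non-degenerate closed family;*
2. *$\mathcal H$ has a closed family in which every prior has a density;*
3. *for some finite $\lambda>0$, all eigenvalues of $\mathbf A_G$ are at least $-\lambda$ for all $G\in\mathcal H$;*
4. *for some $t$, neither $K_{1,t}$ nor $\tilde K_{2t}$ belongs to $\mathcal H$.*

**Proof:** The equivalence of 3 and 4 is a theorem of Hoffman (1973). Clearly 2 implies 1.

Assume 1, and let $R$ be the correlation matrix of $\Sigma\sim\pi_G$. By Schur's product theorem, $R\circ R$ is positive semidefinite. So is its expectation, which by closure equals $I+(E\rho^2)\mathbf A_G$. Thus 3 holds with $\lambda=1/E\rho^2$.

Assume 3. Draw a full matrix $\Psi\sim IW(\delta,I)$ and set

$$\Sigma=(I+\mathbf A_G/\lambda)\circ\Psi. \tag{2}$$

The first factor is positive semidefinite with unit diagonal and the second is positive definite, so $\Sigma\in M^+(G)$. Both factors restrict correctly to induced subgraphs, so the family is closed. The free entries of $\Sigma$ are rescaled entries of $\Psi$ and therefore have a joint density. □

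### 3.3 Remarks

Construction (2) is covariance tapering (Furrer et al., 2006), with the taper read from the graph. For disjoint unions of cliques one can take $\lambda=1$, and every clique keeps its inverse Wishart marginal. All other graphs contain an induced three-vertex chain, so Proposition 1 is sharp. The same boundary appears in the study of thresholding by Guillot and Rajaratnam (2012).

Theorem 2 rules out the class of all forests and the class of all decomposable graphs. It also rules out band graphs of unrestricted width, which contain every $\tilde K_{2t}$. It admits some classes of unbounded degree. For example, suppose variables are indexed by pairs of individuals and may be correlated only when the pairs overlap. The resulting line graphs have eigenvalues at least $-2$.

There is a reason for restricting attention to bi-directed edges. The graph $1\to2\to3$ has both $1\to2$ and $1\to3$ as marginals, and $|\rho_{13}|=|\rho_{12}||\rho_{23}|$. If $\rho_{12}$ and $\rho_{13}$ had the same distribution, both would vanish. Our results do apply to the error covariance matrix of a directed mixed graph. Combined with independent, identically distributed coefficients, a closed family gives priors that are consistent under removal of childless vertices.

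## 4. Priors with Full Support

Under (2), no correlation exceeds $1/\lambda$ in absolute value, and no amount of data can overturn this. We now look for closed priors with positive density on all of $M^+(G)$.

### 4.1 Random Active Sets

We let a random set $T$ of vertices be *active*, and prescribe what happens on the event that a given set lies inside $T$. This extends a construction of Shearer (1985), described also by Scott and Sokal (2005), by attaching an array of numbers to the active set.

For each $H\in\mathcal H$, let $\mu_H$ be a finite measure on real arrays indexed by the edges of $H$, or by its vertices and edges. Assume that these measures are invariant under isomorphisms and that the graph with no vertices has mass one. Given $G$, write $\mu_A=\mu_{G[A]}$, and let $\mu_C|_A$ be the image of $\mu_C$ under restriction to $A\subseteq C$. Define

$$q_A=\sum_{B\subseteq V\setminus A}(-1)^{|B|}\,\mu_{A\cup B}|_A. \tag{3}$$

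**Lemma 3** *Suppose that every $q_A$, for every $G\in\mathcal H$, is a nonnegative measure. Then $P(T=A,\ X\in\cdot\,)=q_A$ defines a random set $T$ and an array $X$ on $G[T]$ such that*

$$P(A\subseteq T,\ X_A\in\cdot\,)=\mu_A\qquad\text{for all }A\subseteq V. \tag{4}$$

*The restriction of $(T,X)$ to an induced subgraph has the distribution assigned to that subgraph. If each $\mu_H$ is the product of the measures of its connected components, then restrictions to disjoint sets with no edge between them are independent.*

**Proof:** We have

$$\sum_{A'\supseteq A}q_{A'}|_A=\sum_{C\supseteq A}\mu_C|_A\sum_{A\subseteq A'\subseteq C}(-1)^{|C\setminus A'|}=\mu_A .$$

This gives (4), and the case $A=\emptyset$ shows that the total mass is one. Conversely, (4) determines the distribution by inclusion–exclusion. A restriction of $(T,X)$ satisfies (4) for the subgraph, which proves the second claim. For the last claim, restrict to the union of the two sets. An independent pair satisfies (4) there. □

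Closure is thus automatic. The work lies in choosing the measures so that (3) is nonnegative.

### 4.2 Graphs of Bounded Degree

Fix a degree bound $\Delta$. For a vertex $v$ of $H$, *row $v$* means the free entries of $\Sigma$ that involve $v$. Given the other entries, let $k_{H,v}$ be the probability density for row $v$ proportional to $e^{-\sigma_{vv}}\mathbf 1\{\Sigma\in M^+(H)\}$. It can be normalized because $\sigma_{uv}^2<\sigma_{uu}\sigma_{vv}$.

Define positive functions $f_H$ on $M^+(H)$ recursively. Set $f_\emptyset=1$, multiply over connected components, and for connected $H$ with $n$ vertices put

$$f_H=2^{-\Delta n-1}\min_v\ f_{H-v}\,k_{H,v}. \tag{5}$$

Let $\mu_H$ have density $f_H$. Figure 1 combines the resulting active set with a random matching, which supplies strong correlations, and with a small amount of noise.

> Input: a graph $G$ of degree at most $\Delta$, and a constant $\kappa\in(0,1)$.
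>
> 1. Draw $(T,X)$ from Lemma 3, using the densities (5). Pad $X$ with zeros to obtain a matrix $\Sigma^0$ indexed by $V$.
> 2. Draw a random matching of $G$ that contains each given matching $F$ with probability $(4\Delta)^{-|F|}$. Let $M$ be its adjacency matrix.
> 3. Let $Z$ be symmetric, with independent entries uniform on $[-\frac1{2\Delta},\frac1{2\Delta}]$ on the edges and zeros elsewhere.
> 4. Let $\Lambda$ be diagonal, with independent standard exponential entries.
> 5. Return $\Sigma=\kappa\Sigma^0+\Lambda\{I+(1-\kappa)M+\kappa Z\}\Lambda$.

Figure 1: A closed family for graphs of bounded degree. The four draws are independent.

**Theorem 4** *Let $\mathcal H$ be hereditary and closed under edge deletion. It has a non-degenerate closed family if and only if its maximum degree $\Delta$ is finite. In that case every closed family has $E\rho^2<1/\Delta$. Moreover, for a suitable $\kappa$ depending only on $\Delta$, Figure 1 defines a closed family such that:*

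1. *$\pi_G$ has a density that is positive on $M^+(G)$;*
2. *$\Sigma_A$ and $\Sigma_B$ are independent whenever $A$ and $B$ are disjoint and no edge joins them;*
3. *$E\rho^2\ge1/(5\Delta)$.*

We prove this in Appendix A.

### 4.3 Remarks

Property 2 is a bi-directed analogue of the hyper-Markov property: blocks of variables that the graph declares independent also have independent parameters. Since the number of variables is unrestricted, Kolmogorov's theorem extends these priors to countable graphs of bounded degree.

For general hereditary classes, full support is a stronger demand than the conditions of Theorem 2. Consider a closed family on line graphs, and index the variables by the pairs from $n$ individuals. Fix $a$ and $b$. Let $F_c$ be the event that $Y_{ab}$ has correlation above $0.8$ with both $Y_{ac}$ and $Y_{bc}$. Its probability is determined by the prior for a triangle. For $c\ne d$, the variables $Y_{ac}$ and $Y_{bd}$ are non-adjacent, so (1) makes the events disjoint. Hence $(n-2)P(F_c)\le1$ for all $n$, and $P(F_c)=0$.

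## 5. How Large Can the Correlations Be?

Theorem 4 obtains a large mean squared correlation by making a few edges very strong. A prior used for structure learning should also make the *typical* edge visibly different from a non-edge. We study this for the class $\mathcal G(m,\Delta)$ of graphs with at most $m$ vertices and degree at most $\Delta$, where $1\le\Delta\le m-1$. The choice $\Delta=m-1$ allows every graph on $m$ variables.

### 5.1 Two Upper Bounds

Say that $\Sigma\in M^+(G)$ is *generated by hidden causes* if it is a sum of positive semidefinite matrices, each supported on a clique of $G$. These are the covariance matrices obtained from independent latent parents of cliques (Drton and Yu, 2010). They include those of the ancillary latent parameterization discussed by Silva and Ghahramani (2009).

**Proposition 5** *Every closed family on $\mathcal G(m,\Delta)$ has $E\rho^2<1/\Delta$. If its priors are concentrated on matrices generated by hidden causes, then $E|\rho|\le1/d$, where $d=\min\{\Delta,\lfloor m/2\rfloor\}$.*

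**Proof:** The first claim follows by taking expectations in (1). For the second, use the complete bipartite graph $K_{d,d}$, whose cliques are vertices and edges. The correlation matrix is a sum of positive semidefinite blocks of size at most two. The block on an edge $uv$ has trace at least $2|\rho_{uv}|$, and the total trace is $2d$. Hence $2d^2E|\rho|\le2d$. □

These bounds leave room between the scales $1/\Delta$ and $\Delta^{-1/2}$. The larger scale turns out to be attainable, up to logarithms of $m$.

### 5.2 Repairing a Prior with Independent Entries

Let $W$ be a symmetric matrix with independent entries of distribution $\nu$ on the edges of $G$, and zeros elsewhere. The matrices $I+W$ are consistent under marginalization but need not be positive definite. We use the active set to remove the offending configurations.

Write $\nu_A$ for the distribution of $W_A$, and $E_A$ for integration over the other entries with $W_A$ held fixed. Suppose each graph $H$ comes with a finite nonnegative function $L_H$ of its edge entries, invariant under isomorphisms. Write $L_S=L_{G[S]}(W_S)$, and assume that

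$$L_\emptyset=1,\qquad E_AL_S\le L_{S\cap A}\quad\text{for all }A,S\subseteq V. \tag{6}$$

A large value of $L_S$ will signal that $W_S$ may have a large eigenvalue. For $0<\varepsilon<1$, define

$$\tau=\frac{\varepsilon}{4m^2},\qquad \eta=\frac{\tau}{5m},\qquad t(A)=1-\tau|A|-\sum_{\emptyset\ne S\subseteq A}\eta^{|S|}L_S. \tag{7}$$

Let $x_+=\max\{x,0\}$.

**Lemma 6** *On a hereditary class of graphs with at most $m$ vertices, the measures $\mu_A=t(A)_+^m\,\nu_A$ make every $q_A$ in (3) nonnegative. Almost surely, the resulting pair $(T,X)$ satisfies*

$$L_{G[S]}(X_S)<\eta^{-|S|}\qquad\text{for all nonempty }S\subseteq T. \tag{8}$$

*Furthermore, $\mu_V\le\nu_V$, and $\mu_V$ has mass at least $1-\varepsilon/2$.*

The proof, in Appendix A, rests on the term $\tau|A|$. If it were the only term subtracted in (7), then (3) would be a repeated difference of $x_+^m$, which is nonnegative. The same fact underlies Archimedean copulas (McNeil and Nešlehová, 2009). We show that this repeated difference dominates the contribution of all the $L_S$, even where it is itself close to zero.

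Now fix a density on $(0,\infty)$ for the variances. Let $\gamma_G^s$ be the distribution of $D^{1/2}(I+W)D^{1/2}$, where $\nu=N(0,s^2)$ and the diagonal matrix $D$ has independent entries with that density. Taking $L_S$ to be a likelihood ratio for a planted signal gives the main result of this section.

**Theorem 7** *Let $0<\varepsilon<1$ and $\ell=\log(20m^3/\varepsilon)$. If*

$$s^{-2}\ \ge\ \min\{800\,m\ell,\ 32\,\Delta\ell^3\},$$

*then $\mathcal G(m,\Delta)$ has a closed family in which every $\pi_G$ has a positive density on $M^+(G)$ and is within total variation distance $\varepsilon$ of $\gamma_G^s$.*

The proof is also in Appendix A.

### 5.3 Remarks

Suppose a closed family is within distance $1/2$ of $\gamma_G^s$ on a single edge. Then $P(|\rho|\ge s/2)>0.1$, and Proposition 5 gives $s^2<40/\Delta$. The variance in Theorem 7 is therefore optimal up to a factor $O(\ell)$ when all graphs are allowed, and $O(\ell^3)$ in general. We have not tried to optimize the constants.

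The same calculation gives $s<20/d$ for closed priors generated by hidden causes. When all graphs are allowed, the attainable scale thus rises from order $1/m$ to order $(m\log m)^{-1/2}$ once the whole cone $M^+(G)$ is used. This adds to the reasons given by Silva and Ghahramani (2009) for parameterizing bi-directed edges directly.

## 6. Conclusion

For bi-directed graphs and their Gaussian models, closure under marginalization costs nothing. For label-invariant priors it is a real restriction. It excludes the inverse Wishart outside unions of cliques, and it is possible exactly when the least eigenvalues of the graphs are bounded. On graphs of bounded degree, it is compatible with full support. On graphs of bounded size, it is compatible with nearly independent correlations of almost the largest possible scale.

Several questions remain open:

- **logarithmic factors:** we do not know whether those in Theorem 7 are needed. In particular, we do not know whether typical correlations of order $\Delta^{-1/2}$ are possible with no bound on the number of variables;
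- **full support:** Theorem 4 settles classes closed under edge deletion, but we have no criterion for general hereditary classes;
- **computation:** the prior (2) is easy to sample, whereas those of Sections 4 and 5 are defined through sums over subsets. We have no efficient algorithm for them or for their posteriors.

## Appendix A. Proofs

**Proof of Theorem 4:** If some graph in $\mathcal H$ has a vertex of degree $d$, then $K_{1,d}\in\mathcal H$, and (1) gives $E\rho^2<1/d$. This proves necessity and the upper bound. It remains to justify Figure 1.

*Step 1 is well defined.* Write $\int_B$ for integration over the rows in $B$, and $f_A=f_{G[A]}$. By (5), if $G[C]$ is connected and $v\in C$, then

$$\int_vf_C\le2^{-\Delta|C|-1}f_{C-v}. \tag{9}$$

In particular, all integrals below are finite. For disjoint $A,D\subseteq V$, define a function on $M^+(G[A])$ by

$$q(A,D)=\sum_{B\subseteq D}(-1)^{|B|}\int_Bf_{A\cup B}.$$

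Following the usual proof of the local lemma (Erdős and Lovász, 1975), we show by induction on $|D|$ that

$$\tfrac12\,q(A,D-v)\le q(A,D)\le q(A,D-v)\qquad(v\in D). \tag{10}$$

Since $q(A,\emptyset)=f_A>0$, this also gives positivity at each stage. With $D'=D-v$,

$$q(A,D)=q(A,D')-\int_vq(A+v,D').$$

The integrand is positive by induction, which gives the upper bound in (10).

Let $C$ be the component of $v$ in $G[A+v]$, and let $N$ be the set of neighbours of $C$ in $D'$. Then $|N|\le\Delta|C|$. For every $B\subseteq D'\setminus N$, the set $C$ remains a component of $G[(A+v)\cup B]$. Using this and the induction hypothesis,

$$q(A+v,D')\le q(A+v,D'\setminus N)=\frac{f_C}{f_{C-v}}\,q(A,D'\setminus N)\le\frac{f_C}{f_{C-v}}\,2^{\Delta|C|}q(A,D').$$

Integrating over row $v$ and applying (9) gives the lower bound in (10). The density of $q_A$ is $q(A,V\setminus A)$, so Lemma 3 applies.

*Step 2 is well defined.* This is the argument of Heilmann and Lieb (1972). Let $p=1/(4\Delta)$ and $g(H)=\sum_F(-p)^{|F|}$, summed over the matchings of $H$. Then

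$$g(H)=g(H-v)-p\sum_{u\leftrightarrow v}g(H-v-u),$$

and induction gives $g(H)\ge(1-2p\Delta)g(H-v)=g(H-v)/2>0$. Give a matching $F$ the probability $p^{|F|}g(G-V(F))$, where $V(F)$ is the set of vertices it covers. By inclusion–exclusion, this is the unique distribution with the containment probabilities in Step 2. Uniqueness gives consistency under restriction and independence between non-adjacent sets, as in Lemma 3.

*The three properties.* The matrices $\Sigma^0$ and $I+M$ are positive semidefinite, and $\|Z\|\le1/2$. Since

$$I+(1-\kappa)M+\kappa Z=(1-\kappa)(I+M)+\kappa(I+Z),$$

the output lies in $M^+(G)$. All four draws are consistent under restriction and independent between non-adjacent sets, and $\Sigma_A$ depends only on their restrictions to $A$. This proves closure and property 2.

Given $\Sigma^0$ and $M$, the variables $\Lambda$ and $Z$ give $\Sigma$ a density. On the event $T=V$, the first summand in Step 5 has a sub-probability density that is positive on the open cone $M^+(G)$. The second summand is independent of it and falls in any neighbourhood of zero with positive probability. Their convolution is therefore positive on $M^+(G)$, which is property 1.

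Finally, take $G$ to be a single edge $uv$. As $\kappa\to0$, $\rho_{uv}^2\to M_{uv}$ almost surely, so $E\rho^2\to1/(4\Delta)$. Any sufficiently small $\kappa$ gives property 3. □

**Proof of Lemma 6:** For $n\ge0$, let $\Phi_n$ be the set of functions

$$\varphi(x)=\int(x-a)_+^n\,\omega(da),$$

where $\omega$ is a locally finite nonnegative measure on $[0,\infty)$ and $x_+^0=\mathbf 1\{x>0\}$. These functions are nonnegative, nondecreasing and zero on $(-\infty,0]$. For $n\ge1$ they are convex. Put $\nabla_z\varphi(x)=\varphi(x)-\varphi(x-z)$ for $z\ge0$. The identity

$$x_+^n-(x-z)_+^n=n\int_0^z(x-a)_+^{n-1}da\qquad(n\ge1)$$

shows that $\nabla_z$ maps $\Phi_n$ into $\Phi_{n-1}$. Letting $z\to\infty$ shows that $\Phi_n\subseteq\Phi_{n-1}$.

*A comparison.* If $\chi\in\Phi_j$ with $j\ge1$, and if $x\le1$ and $x'\le x-\tau$, then

$$\nabla_z\chi(x')\le z\,\tau^{-j}\,\nabla_\tau^j\chi(x). \tag{11}$$

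Indeed, convexity gives $\nabla_z\chi(x')\le(z/\tau)\nabla_\tau\chi(x)$. Also, any $h\in\Phi_1$ has $h(x-1)=0$, so convexity gives $h(x-\tau)\le(1-\tau)h(x)$. Equivalently, $h(x)\le\tau^{-1}\nabla_\tau h(x)$. Applying this to $h=\nabla_\tau^i\chi$ for $i=1,\dots,j-1$ proves (11).

*The inductive claim.* Put $\zeta_S=\eta^{|S|}L_S$, so that $\zeta_\emptyset=1$. Let $\mathcal K$ be a nonempty collection of subsets of $V$ that is closed under taking subsets. Define

$$t_{\mathcal K}(C)=1-\tau|C|-\sum_{S\in\mathcal K,\ \emptyset\ne S\subseteq C}\zeta_S,$$

$$Q(A,\mathcal K,\varphi)=\sum_{B\subseteq V\setminus A}(-1)^{|B|}E_A\,\varphi\big(t_{\mathcal K}(A\cup B)\big).$$

We claim that, with $n=|V\setminus A|$, for every value of $W_A$, every $\mathcal K$ and every $\varphi\in\Phi_n$,

$$0\le Q(A,\mathcal K,\varphi)\le2\,\nabla_\tau^n\varphi\big(t_{\mathcal K}(A)\big). \tag{12}$$

We use induction on $n$. The case $n=0$ is immediate. Let $x=t_{\mathcal K}(A)$, which is at most 1. If $x\le0$, all terms vanish. So assume $x>0$, which implies

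$$\sum_{S\in\mathcal K,\ S\subseteq A}\zeta_S\le2. \tag{13}$$

List the members of $\mathcal K$ not contained in $A$ as $S_1,\dots,S_r$, in order of nondecreasing size. Let $\mathcal K_i$ consist of $S_1,\dots,S_i$ and the members of $\mathcal K$ contained in $A$. Each $\mathcal K_i$ is closed under taking subsets. Since $t_{\mathcal K_0}(A\cup B)=x-\tau|B|$,

$$Q_0:=Q(A,\mathcal K_0,\varphi)=\nabla_\tau^n\varphi(x)\ge0.$$

Fix $i$, and write $S=S_i$ and $j=|S\setminus A|\ge1$. Adding $S$ to $\mathcal K_{i-1}$ changes only the terms with $S\subseteq A\cup B$, and there it lowers the argument of $\varphi$ by $\zeta_S$. Therefore

$$Q(A,\mathcal K_{i-1},\varphi)-Q(A,\mathcal K_i,\varphi)=(-1)^jE_A\,Q\big(A\cup S,\mathcal K_{i-1},\nabla_{\zeta_S}\varphi\big).$$

Once $W_{A\cup S}$ is fixed, $\nabla_{\zeta_S}\varphi$ is a fixed member of $\Phi_{n-1}\subseteq\Phi_{n-j}$. By induction, the quantity inside $E_A$ lies between $0$ and $2\nabla_{\zeta_S}\chi(x')$, where

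$$\chi=\nabla_\tau^{n-j}\varphi\in\Phi_j,\qquad x'=t_{\mathcal K_{i-1}}(A\cup S)\le x-\tau.$$

Now (11) and (6) give

$$\big|Q(A,\mathcal K_{i-1},\varphi)-Q(A,\mathcal K_i,\varphi)\big|\le2Q_0\,\tau^{-j}E_A\zeta_S\le2Q_0\,(\eta/\tau)^j\,\zeta_{S\cap A}.$$

The set $S$ is determined by $S\cap A$, which belongs to $\mathcal K$, and by the nonempty set $S\setminus A$. Summing over $i$ and using (13),

$$|Q(A,\mathcal K,\varphi)-Q_0|\le4Q_0\{(1+\eta/\tau)^n-1\}\le4(e^{1/5}-1)\,Q_0\le Q_0 .$$

This proves (12).

*Conclusion.* Take $\mathcal K$ to be all subsets of $V$ and $\varphi(x)=x_+^m$. Then $Q(A,\mathcal K,\varphi)$ is the density of $q_A$ with respect to $\nu_A$, so $q_A\ge0$. Statement (8) follows from (4), because the density of $\mu_S$ vanishes wherever $\zeta_S\ge1$. Finally, $1\ge t(V)_+^m\ge1-m\{1-t(V)\}$, and by (6),

$$E\{1-t(V)\}\le\tau m+(1+\eta)^m-1\le2\tau m .$$

So $\mu_V\le\nu_V$, and its mass is at least $1-2\tau m^2=1-\varepsilon/2$. □

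**Proof of Theorem 7:** Note that $\ell=\log(1/\eta)>5$. Let $(c_{uv})$ be a random array built from independent, identically distributed vertex labels and one common variable, as specified below. Define

$$L_S=E_c\prod_{uv\text{ edge of }G[S]}\exp\{c_{uv}W_{uv}-s^2c_{uv}^2/2\}.$$

Each factor is at most $\exp\{W_{uv}^2/(2s^2)\}$ and has mean one over $W_{uv}$. Hence $L_S$ is finite and (6) holds with equality. Let $(T,X)$ be given by Lemma 6, and from now on evaluate $L_S$ at $X$. We show that under either hypothesis a suitable array forces $\|X\|\le1/2$ almost surely.

*Case 1: $s^{-2}\ge800m\ell$.* Let $c_{uv}=\pm\beta x_ux_v$, with one common fair sign, $\beta=1/(10s^2)$, and independent labels $x_v\sim N(0,1/(32m))$. Suppose $\|X\|\ge1/2$. Let $z$ be a unit eigenvector for an eigenvalue of largest modulus. If $|x-z|\le1/4$, then

$$|x^\top Xx|\ge\|X\|\Big(\frac9{16}-\frac1{16}\Big)\ge\frac14,\qquad\sum_{uv}x_u^2x_v^2\le\frac{|x|^4}2\le\frac54,$$

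where the sum is over the edges of $G[T]$.

By Markov's inequality, the ball of radius $1/4$ about the origin has probability at least $1/2$. Since this ball is symmetric, shifting its centre to $z$ multiplies its Gaussian probability by at least $e^{-16m}$. Keeping only the shifted ball and the favourable sign,

$$L_T\ge\frac14\exp\Big\{-16m+\frac\beta8-\frac58\beta^2s^2\Big\}=\frac14\exp\Big\{-16m+\frac1{160s^2}\Big\}\ge e^{m\ell}.$$

This contradicts (8).

*Case 2: $s^{-2}\ge32\Delta\ell^3$.* Let the labels $(x_v,y_v)$ be uniform on $\{(\pm1,0),(0,\pm1)\}$. Let $(i,j)$ be uniform on $\{1,\dots,m\}^2$, and set

$$c_{uv}=\beta_{ij}(x_uy_v+x_vy_u),\qquad\beta_{ij}=\sqrt{8j\ell/(s^2\Delta i)}.$$

Take vectors $x,y\in\{0,\pm1\}^T$ with disjoint supports of sizes $1\le i\le j$, and let $S$ be the union of the supports. At most $\Delta i$ edges join them. Keeping one term of the average that defines $L_S$, inequality (8) gives

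$$\beta_{ij}\,x^\top Xy<|S|(\ell+\log4)+2\log m+\tfrac12\beta_{ij}^2s^2\Delta i\le8j\ell .$$

By symmetry, all such pairs satisfy

$$|x^\top Xy|\le a\,|x|\,|y|,\qquad a=s\sqrt{8\Delta\ell}. \tag{14}$$

Tests of this type were used by Bilu and Linial (2006). We need only a simple passage from (14) to the norm. Order the absolute coordinates of a vector $z$ as $z_{(1)}\ge z_{(2)}\ge\cdots$, with a zero appended. Then $z=\sum_k(z_{(k)}-z_{(k+1)})x^k$, where $x^k$ carries the signs of $z$ on its $k$ largest coordinates and is zero elsewhere. By Cauchy–Schwarz,

$$\sum_k(z_{(k)}-z_{(k+1)})\,|x^k|=\sum_kz_{(k)}(\sqrt k-\sqrt{k-1})\le|z|\sqrt{1+\log m}.$$

So (14) holds for arbitrary real vectors with disjoint supports, at the cost of a factor $1+\log m$.

Let $J$ be a uniformly random subset of $T$, and let $z_J$ be $z$ with the other coordinates set to zero. Since $X$ has zero diagonal, $z^\top Xz=4E\,z_J^\top Xz_{T\setminus J}$. Also $|z_J||z_{T\setminus J}|\le|z|^2/2$. Hence

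$$\|X\|\le2a(1+\log m)\le a\ell\le1/2 .$$

*Completing the matrix.* Use $X$ for the correlations on edges inside $T$. Give every other edge an independent correlation, uniform on $[-\frac1{2m},\frac1{2m}]$. These further entries form a matrix of norm less than $1/2$, so the correlation matrix is positive definite. Draw the variances independently from the fixed density.

By Lemma 3, the resulting family is closed. It has densities, because $q_A$ is absolutely continuous with respect to $\nu_A$. Both this prior and $\gamma_G^s$ dominate the measure obtained from $\mu_V$ by attaching the variances, so their total variation distance is at most $\varepsilon/2$. Finally, mix this family with that of Theorem 4, giving the latter weight $\varepsilon/2$. The mixture is closed, has positive densities, and is within distance $\varepsilon$ of $\gamma_G^s$. □
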